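# Secret Key Capacity with Arbitrary Finite Sources and a Fading Eavesdropper: Long-Coherence and High-SNR Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key generation over a wiretap channel when the terminals also observe a finite memoryless source, independent of the channel, and no public channel is available. With no ordering assumption on the source, we find the limiting key capacity in single-letter form for two fading models. In both, the eavesdropper's strength is a random state that takes finitely many ordered values and is unknown to the transmitter.

The first model has parallel discrete channels, of which the eavesdropper taps a nested random subset at least as well as the receiver hears them. We solve it in the limit of long coherence time. The second is a Gaussian MIMO channel with a full-rank main link, and with fast scattering and shadowing on the eavesdropper's link. We solve it in the limit of high SNR, with the number of source samples per channel use proportional to $\log\mathrm{SNR}$.

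The optimal scheme has one description layer per state and codes source and channel jointly. For a binary source and packet erasures, the limiting capacity lies strictly between the inner and outer bounds of Bassi, Piantanida and Shamai.

## I. Introduction

Two terminals, Alice and Bob, can obtain a key hidden from an eavesdropper, Eve, from either of two resources. One is a channel on which Eve's reception is worse than Bob's [2], [3]. The other is a source that the terminals observe through different noises [4], [5]. To use the source, Alice must in general send reconciliation data. Without a public channel these data travel over the wiretap channel, and the two resources interact.

Bassi, Piantanida and Shamai [1] showed how. Part of the reconciliation data may be easier for Eve to predict than for Bob, so that showing it to her costs little key. Their scheme describes the source in two layers and sends the lower one on a part of the channel that is conceded to Eve. This uses up some secrecy capacity. Their outer bound, in contrast, lets Alice send the lower layer for free.

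These bounds meet under less-noisy conditions for which either the lower layer is useless or the channel has no secrecy capacity to lose. What the lower layer really costs is left open. We determine this cost, for every finite source, in two fading models.

### A. Related Work

Key generation over a rate-limited public link was solved by Csiszár and Narayan [6]. Sources and wiretap channels were combined by Khisti *et al.* [7] and Prabhakaran *et al.* [8], whose capacity results assume degraded components. Cao and Kang [9] solved the case of one public and one secure link for arbitrary sources. There the lower layer is free, because Alice knows which link Eve hears.

Bunin *et al.* [10] gave an inner bound for general state-dependent wiretap channels, which allows joint source–channel coding. Applied to long blocks, it contains schemes of the kind used here, but it neither identifies the right code for a block nor gives a converse. For the related task of secure source transmission, Villard *et al.* [11] showed that joint coding can beat separation. Fading wiretap channels without sources are treated in [12], and key agreement over them with a public channel in [13].

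Our proofs borrow several ideas:

- Coding each fading block separately comes from [12].
- The source code is the successive-refinement Wyner–Ziv code of [14], and the use of bit planes follows [15].
- The converses use a Shearer-type inequality [16], the single-letterization in [1], and Topkis's argument for nested minimizers [17].
- The collision estimate in Appendix D is an entropy version of the potential-theoretic proof of projection theorems [18], [19]. It is close to the aligned image sets bound of [20].

### B. Contributions and Organization of the Paper

Theorem 1 gives the long-coherence limit of the key capacity for parallel channels with nested taps. Theorem 2 gives the high-SNR limit for a MIMO channel with ordered eavesdropper states. Both hold for every finite source and are instances of one formula. They have three consequences.

1. With packet erasures, both bounds of [1] can be strictly loose. The limiting capacity is reached by keeping the reconciliation data for each source segment inside one packet.
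2. Two layers are not enough in general. No fixed number of distinct layers attains the maximum in the formula for all fading laws.
3. Under fast scattering without shadowing, the cost that [1] pays for its lower layer cannot be avoided at high SNR.

We do not find the capacity for a general wiretap channel, or at a fixed coherence time or SNR.

Section II defines the models and Section III states the results. Section IV evaluates them for the binary source of [1]. Section V proves achievability and Section VI concludes. The converses are in the appendices.

### Notation and Conventions

Logarithms are binary, $[i:j]=\{i,\dots,j\}$, $h_2$ is the binary entropy, and $u*v=u(1-v)+v(1-u)$. Floors of vectors are taken coordinatewise. For an auxiliary variable $U$ we write
$$\Delta(U)=I(U;E)-I(U;B).$$
If $U-A-(B,E)$ is a Markov chain, then $\Delta(U)=I(U;A|B)-I(U;A|E)$.

An integer variable with second moment $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$. We call this the *moment bound*.

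## II. Preliminaries

### A. Problem Definition

Alice, Bob and Eve observe $A^n$, $B^n$ and $E^n$, drawn i.i.d. from a distribution $p(a,b,e)$ on finite alphabets. Alice then uses a wiretap channel, independent of the source, $m$ times. The outputs $Y^m$ and $Z^m$ include any channel state known to Bob and Eve, respectively.

**Definition 1 (Code).** From $A^n$ and local randomness, Alice computes a key $K\in[1:2^{nR}]$ and an input $X^m$. Bob computes $\hat K$ from $(B^n,Y^m)$.

**Definition 2 (Achievability).** A rate $R$ is achievable at ratio $\eta$ if, for every $\delta>0$ and all large $n$, some code satisfies
$$m\le n(\eta+\delta),\quad \Pr\{\hat K\ne K\}\le\delta,\quad I(K;E^nZ^m)\le n\delta,\quad H(K)\ge n(R-\delta).$$
The key capacity $C_{\rm K}(\eta)$ is the supremum of these rates.

Only the marginals $p(a,b)$ and $p(a,e)$ enter these conditions. We therefore assume $B-A-E$ throughout.

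In both channel models, Eve has a state $S_t\in[0:L]$ at time $t$. It is constant on consecutive blocks of $\ell$ channel uses and i.i.d. across blocks with law $(\pi_0,\dots,\pi_L)$. It is independent of everything else and is revealed only to Eve. In state $0$ she receives nothing.

**Model P (parallel channels).** Each channel use consists of $L$ independent discrete memoryless subchannels. Subchannel $j$ connects Alice to Bob with capacity $C_j>0$. At time $t$, Eve taps subchannels $1,\dots,S_t$.

Her output $Z_j$ on a tapped subchannel is less noisy than Bob's output $Y_j$. That is, $I(U;Z_j)\ge I(U;Y_j)$ whenever $U-X_j-(Y_j,Z_j)$. For example, she may see $Y_j$ or $X_j$. The *packet-erasure channel* is the case $L=1$, $Z_1=Y_1$, with tap probability $\alpha=\pi_1$.

**Model G (Gaussian MIMO).** The input $X_t\in\mathbb R^d$ satisfies $\frac1m\sum_t\mathbb E\|X_t\|^2\le P$. When $S_t=s\ge1$,
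$$Y_t=\mathbf H_tX_t+\nu_t,\qquad Z_t=P^{(\gamma_s-1)/2}\,\mathbf G_t^{(s)}X_t+\nu_t' .$$
Bob's output has the same form in state $0$. The assumptions are as follows.

- The noises are standard Gaussian. Noises and matrices are mutually independent and i.i.d. in time. Bob knows $\mathbf H_t$, Eve knows $\mathbf G_t$, and Alice knows neither.
- $\mathbf H_t$ is $d\times d$, with $\mathbb E\|\mathbf H_t\|^2<\infty$ and $\mathbb E\log(1+\|\mathbf H_t^{-1}\|)<\infty$. A constant invertible matrix and Rayleigh fading are both allowed.
- $\mathbf G_t$ is $d\times d$, with i.i.d. entries of bounded density and finite variance. The matrix $\mathbf G_t^{(s)}$ consists of its first $k_s$ rows.
- The states are ordered: $1\le k_1\le\dots\le k_L\le d$ and $0<\gamma_1\le\dots\le\gamma_L$.

Thus in state $s$ Eve has $k_s$ antennas and an SNR of order $P^{\gamma_s}$. We put $\bar\gamma_s=\min\{\gamma_s,1\}$ and $\Lambda=\frac12\log P$.

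### B. Known Bounds

For a discrete memoryless wiretap channel, [1, Thm. 2] shows that
$$\eta\,[I(T;Y|Q)-I(T;Z|Q)]+I(V;B|U)-I(V;E|U)\tag{1}$$
is achievable. Here $U-V-A-(B,E)$ and $Q-T-X-(Y,Z)$, subject to
$$I(U;A|B)\le\eta I(Q;Y),\qquad I(V;A|B)\le\eta I(T;Y).$$

If $C$ and $C_{\rm s}$ are the capacity and secrecy capacity of the channel, then [1, Thm. 1] states that
$$C_{\rm K}(\eta)\le\eta C_{\rm s}+\max\{I(V;B|U)-I(V;E|U):\ I(V;A|B)\le\eta C\}.\tag{2}$$
Both bounds apply to Model P when a block is treated as one letter.

## III. Main Results

### A. The Capacity Formula

Associate the following parameters with each model, for $s\in[1:L]$.

| | $\kappa$ | $\kappa_s$ | $\theta_s$ |
|---|---|---|---|
| Model P | $C_1+\dots+C_L$ | $C_1+\dots+C_s$ | $0$ |
| Model G | $d$ | $d\bar\gamma_s$ | $1-k_s/d$ |

Here $\kappa$ is Bob's rate and $\kappa_s$ is the part of it within Eve's reach in state $s$. The number $\theta_s$ is the fraction of that part which she misses for lack of antennas. Define
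$$\Phi(\eta)=\max\Big\{-\Delta(V)+\sum_{s=1}^L\pi_s\big[\Delta(U_s)-\theta_sI(U_s;A|B)\big]\Big\},\tag{3}$$
where the maximum is over Markov chains
$$U_1-U_2-\dots-U_L-V-A-(B,E)\tag{4}$$
that satisfy
$$I(U_s;A|B)\le\eta\kappa_s\quad(1\le s\le L),\qquad I(V;A|B)\le\eta\kappa.\tag{5}$$
Finally, let
$$C^*(\eta)=\eta\Big[\kappa-\sum_{s=1}^L\pi_s(1-\theta_s)\kappa_s\Big]+\Phi(\eta).\tag{6}$$

We write $U_{L+1}=V$. Replacing $U_s$ by $(U_1,\dots,U_s)$ changes none of these quantities, so each variable may be taken to be a function of the next.

It suffices to take $|\mathcal U_s|\le(|\mathcal A|+L+2)^s$. To see this, apply Carathéodory's theorem to $U_1$, preserving the law of $A$, the objective and the $L+1$ constraints. Then do the same for $U_2$ given each value of $U_1$, and so on.

Hence the maximum exists. By compactness, if (5) is relaxed by an additive $\tau$, the maximum decreases to $\Phi(\eta)$ as $\tau\downarrow0$.

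### B. Parallel Channels

**Theorem 1.** In Model P, for every finite source and every $\eta>0$,
$$C_{\rm K}(\eta)\le C^*(\eta)\ \text{ for every }\ell,\qquad \lim_{\ell\to\infty}C_{\rm K}(\eta)=C^*(\eta).$$

*Proof.* Each block carries a layered description of its own source segment, with the lowest layers on the subchannels tapped most often. Section V proves achievability, and Appendix B proves the converse. ∎

**Remark 1.** If $L=2$ and $S_t=1$ always, (6) is the capacity with a public and a secure link [9]. If $B$ is less noisy than $E$, constant $U_s$ are optimal, in agreement with [1, Prop. 3].

**Corollary 1.** For the packet-erasure channel, as $\ell\to\infty$ the key capacity tends to
$$\eta(1-\alpha)C_1+\max\Big\{(1-\alpha)\big[I(V;B)-I(V;E)\big]+\alpha\big[I(V;B|U)-I(V;E|U)\big]\Big\}.$$
The maximum is over $U-V-A-(B,E)$ with $I(V;A|B)\le\eta C_1$.

*Proof.* Put $L=1$ in (6) and use $I(V;B|U)-I(V;E|U)=\Delta(U)-\Delta(V)$. The constraint on $U$ follows from that on $V$. ∎

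**Remark 2.** On this channel $I(T;Z|Q)=\alpha I(T;Y|Q)$, and $I(T;Y|Q)\le\ell C_1-I(Q;Y)$ per block. The bounds of [1] and the limit can therefore all be written as
$$\eta(1-\alpha)C_1+\max\{-\Delta(V)+x\},$$
over the same $(U,V)$, with $x$ as follows.

| Quantity | $x$ |
|---|---|
| Upper estimate of the inner bound (1), any $\ell$ | $\Delta(U)-(1-\alpha)I(U;A\mid B)$ |
| Limiting capacity | $\alpha\Delta(U)$ |
| Outer bound (2), any $\ell$ | $\Delta(U)$ |

The first entry equals $\alpha\Delta(U)-(1-\alpha)I(U;A|E)$. So separation also pays for the part of the lower layer that Eve did not know, even in the packets she misses.

### C. Gaussian MIMO Channels

A channel use now carries about $d\Lambda$ bits, so we supply $\Lambda/\eta$ source samples per use.

**Theorem 2.** In Model G, for every finite source, every $\eta>0$ and every fixed $\ell\ge1$,
$$\lim_{P\to\infty}C_{\rm K}(\eta/\Lambda)=C^*(\eta).$$

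*Proof.* For achievability, the description layers are written on the bit planes of the input, most significant first (Section V). The converse (Appendices C and D) extracts such layers from an arbitrary code. Up to lower-order terms, Eve learns a set of leading bit planes in full, and each antenna gives her one new bit for every further plane within her reach. These sets can be chosen nested in her state. ∎

**Remark 3.** Suppose there is no shadowing, so that $L=1$, $\pi_1=1$ and $\gamma_1=1$. Then (6) is the first entry of Remark 2 with $C_1=d$ and $\alpha=k_1/d$. The cost paid in (1) for the lower layer is therefore unavoidable.

After normalization, this channel and the corresponding packet-erasure channel have the same capacity and the same secrecy capacity. Section IV shows that their key capacities can differ.

**Remark 4.** The converses use the weak secrecy condition of Definition 2. The scheme makes the unnormalized leakage vanish as well, so both theorems also hold under strong secrecy.

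## IV. Secret Key Agreement with BEC/BSC Sources

### A. System Model

We use the source of [1, Sec. IV]. Alice has a uniform bit. Bob sees it through an erasure channel with erasure probability $\beta$, and Eve through a binary symmetric channel with crossover probability $\epsilon\in(0,\frac12)$.

Assume $0<\beta\le h_2(\epsilon)$. Then $B$ is more capable than $E$, but it is less noisy only if $\beta\le4\epsilon(1-\epsilon)$ [23]. Put
$$\psi(r)=1-h_2\big(\epsilon*h_2^{-1}(1-r)\big),\qquad 0\le r\le1 .$$
This function is concave, with $\psi(0)=0$ and $\psi'(0)=(1-2\epsilon)^2$. By Mrs. Gerber's lemma [24], $I(U;E)\le\psi(I(U;A))$, with equality for a binary symmetric test channel.

### B. Evaluation of the Capacity

**Proposition 1.** For this source, if $\eta\kappa\ge\beta$, then in either model
$$\Phi(\eta)=h_2(\epsilon)-\beta+\sum_{s=1}^L\pi_s\max_{0\le r\le\min\{1,\eta\kappa_s/\beta\}}\big[\psi(r)-(1-\beta+\theta_s\beta)r\big].\tag{7}$$

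*Proof.* Since $B$ is more capable, $I(A;B|V)\ge I(A;E|V)$. Hence $-\Delta(V)\le-\Delta(A)=h_2(\epsilon)-\beta$. If $r=I(U_s;A)$, then $I(U_s;B)=(1-\beta)r$ and $I(U_s;A|B)=\beta r$. Mrs. Gerber's lemma now shows that (7) is an upper bound.

The function $\psi$ is concave, $\kappa_s$ is nondecreasing and $\theta_s$ is nonincreasing. So the smallest maximizers $r_s$ in (7) are nondecreasing in $s$. A cascade of binary symmetric channels starting from $V=A$ has $I(U_s;A)=r_s$ and attains the bound. ∎

From now on let $\beta>4\epsilon(1-\epsilon)$, so that
$$D=\max_{0\le r\le1}\,[\psi(r)-(1-\beta)r]>0 .$$

**Proposition 2.** On the packet-erasure channel with $0<\alpha<1$ and $\eta C_1\ge\beta$, the limiting capacity for this source lies strictly between the bounds (1) and (2).

*Proof.* Subtract $\eta(1-\alpha)C_1+h_2(\epsilon)-\beta$ from the three quantities in Remark 2. The outer bound becomes $D$ and the limiting capacity becomes $\alpha D$. The inner bound is at most
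$$\max_{0\le r\le1}\Big\{\alpha[\psi(r)-(1-\beta)r]-(1-\alpha)[r-\psi(r)]\Big\}.$$
The expression in braces is $0$ at $r=0$. For $r>0$ it is less than $\alpha D$, because $\psi(r)<r$. By continuity its maximum is less than $\alpha D$. ∎

For example, take $\epsilon=0.05$, $\beta=0.28$ and $\alpha=\frac12$. The key that the source adds to the channel's secrecy capacity, in bits per sample, is:

| Inner bound (1) | Limiting capacity | Outer bound (2) |
|---|---|---|
| $0.0064$ | $0.0237$ | $0.0410$ |

On the MIMO channel of Remark 3, with $d=2$ and $k_1=1$, the same source adds only $0.0064$ in the limit.

**Remark 5.** Let $r^\circ>0$ be the smallest maximizer in the definition of $D$. In Model P, suppose that $\eta\kappa\ge\beta$, and that $\pi_s>0$ and $\eta\kappa_s\le\beta r^\circ$ for all $s<L$.

The function maximized in (7) is strictly increasing on $[0,r^\circ]$. So every optimal chain has $I(U_s;A)=\eta\kappa_s/\beta$ for $s<L$. These values are distinct. Thus the number of layers needed in (3) grows without bound with $L$, even for this binary source.

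## V. Proof of Achievability

Fix a chain that attains (3). Erasing all its variables together with a small probability $\tau$ multiplies the objective and the left sides of (5) by $1-\tau$. We may therefore assume that (5) is strict, at an arbitrarily small loss.

Let $U_0$ be constant and put $c_s=I(U_s;A|B)$. Below, $\xi>0$ is small, and the constants in $O(\cdot)$ do not depend on $\xi$, $N$ or $P$.

### A. Codebook Generation

**Lemma 1.** For all large $N$ there are functions $J_1,\dots,J_{L+1}$ of $A^N$ and bit strings $M_1,\dots,M_{L+1}$ of fixed lengths with the following properties. Write $J^s=(J_1,\dots,J_s)$ and $J=J^{L+1}$, and let $n_s$ be the total length of $M_1,\dots,M_s$. Then $M_s$ is a function of $J^s$, and

- (a) $|n_s-Nc_s|\le N\xi$;
- (b) $H(J\,|\,B^N,M_1,\dots,M_{L+1})\le N\xi$;
- (c) $H(J^s|E^N)\le N[I(U_s;A|E)+\xi]$;
- (d) $H(J|E^N)\ge N[I(V;A|E)-\xi]$.

*Proof.* Take $\xi'$ much smaller than $\xi$. Draw a superposition codebook whose layer $s$ has rate $I(U_s;A|U_{s-1})+\xi'$. Alice successively chooses indices $J_s$ whose codewords are jointly typical with $A^N$.

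Let $M_s$ be a random bin index of $J_s$ of rate $c_s-c_{s-1}+2\xi'$. This gives (a). Note that
$$c_s-c_{s-1}=I(U_s;A|U_{s-1})-I(U_s;B|U_{s-1}).$$
By the covering, conditional typicality and packing lemmas, as in Wyner–Ziv coding [14], [21, Sec. 11.3], two events have probability tending to one. The codewords are jointly typical with $(A^N,B^N,E^N)$, and Bob recovers $J_1,J_2,\dots$ in turn from $B^N$ and the bin indices.

Fix a codebook with this property. Fano's inequality gives (b). Counting conditionally typical sequences gives
$$H(E^N|J^s)\le N[H(E|U_s)+\xi'],\qquad H(A^N|J,E^N)\le N[H(A|V,E)+\xi'].$$
The first bound, with $H(J^s)\le N[I(U_s;A)+s\xi']$, gives (c). The second, with $H(J|E^N)\ge I(J;A^N|E^N)$, gives (d). ∎

### B. Encoding

Suppose the channel offers $N_0\ge n_{L+1}$ bits for the segment $A^N$. Alice forms the string
$$\mathbf m=(M_1,\dots,M_{L+1},\Xi)$$
of length $N_0$, where $\Xi$ consists of fresh uniform bits. Her key material is $W=(J,\Xi)$. Lemma 1 gives
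$$H(W|B^N,\mathbf m)\le N\xi,\qquad H(W|E^N)\ge N_0-N\Delta(V)-2N\xi.\tag{8}$$

The first $n_s$ bits of $\mathbf m$ are a function of $J^s$. Hence every prefix $\mathbf m^{n'}$ with $n'\ge n_s$ satisfies
$$H(\mathbf m^{n'}|E^N)\le H(J^s|E^N)+n'-n_s\le n'-N\Delta(U_s)+2N\xi.\tag{9}$$

### C. Key Generation

**Lemma 2.** Suppose that, with $N'$ source samples and one block of $\ell$ channel uses, Alice produces a finite variable $W$ with
$$h_B=H(W|B^{N'},Y^\ell),\qquad h_E=H(W|E^{N'},Z^\ell).$$
Suppose also that Bob's link supports $C_0>0$ bits per block. Then every positive rate below
$$\frac{h_E-h_B}{N'(1+h_B/C_0)}$$
is achievable at ratio $\ell/N'$.

*Proof.* Repeat the block $r$ times independently, and let $\xi'>0$ be small. By the Slepian–Wolf theorem, an index of $r(h_B+\xi')$ bits lets Bob recover $W^r$. Send this index in $r(h_B+2\xi')/C_0$ further blocks, and discard the source samples that accompany them. Eve's outputs in these blocks depend on $W^r$ only through the index.

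By the Chernoff bound, the posterior probability of $W^r$ given Eve's first $r$ blocks is at most $2^{-r(h_E-\xi')}$, except with exponentially small probability. The leftover hash lemma [22, Ch. 4] then gives a function of $W^r$ with $r(h_E-h_B-3\xi')$ bits. This function is exponentially close in total variation to being uniform and independent of those blocks and the index. Its leakage and its deviation from full entropy therefore vanish. ∎

### D. Key Leakage in Model P

Take $N=\lceil\ell/\eta\rceil$. Cut $\mathbf m$ into consecutive pieces of $\lfloor\ell(C_j-\xi)\rfloor$ bits, for $j\in[1:L]$. Send piece $j$ on subchannel $j$ with a code of length $\ell$ and vanishing maximal error.

Let $n'_s$ be the total length of the first $s$ pieces, and let $N_0=n'_L$. Since (5) is strict, $n'_s\ge n_s$ and $N_0\ge n_{L+1}$ for small $\xi$ and large $\ell$. By (8) and Fano's inequality, $h_B=O(N\xi)$.

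In state $s$, Eve's output depends on $W$ only through $\mathbf m^{n'_s}$. By (8) and (9),
$$\begin{aligned}
h_E&\ge H(W|E^N)-\sum_{s\ge1}\pi_sH(\mathbf m^{n'_s}|E^N)\\
&\ge\ell\Big(\kappa-\sum_{s\ge1}\pi_s\kappa_s\Big)+N\Big(-\Delta(V)+\sum_{s\ge1}\pi_s\Delta(U_s)\Big)-O(N\xi).
\end{aligned}$$
Apply Lemma 2 with $C_0=\ell\kappa$. Letting $\ell\to\infty$ and then $\xi\to0$ gives $\liminf_\ell C_{\rm K}(\eta)\ge C^*(\eta)$.

### E. Key Leakage in Model G

Each channel use gets its own segment of $N=\lceil\Lambda/\eta\rceil$ samples. Let $\lambda=\lfloor\Lambda-\frac12\log(2d)\rfloor$ and $N_0=d\lambda$.

Write $\mathbf m$ on the binary digits of a vector $X^\circ\in[0:2^\lambda-1]^d$. The first $d$ bits are the most significant digits of its coordinates, the next $d$ bits are the next digits, and so on. Alice sends $X=X^\circ+\zeta$, where $\zeta$ is standard Gaussian. For large $P$ this meets the power constraint.

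Bob can round $\mathbf H^{-1}Y$. The moment bound for the resulting error gives $H(X^\circ|Y,\mathbf H)=O(1)$. So his link supports $d\Lambda-O(1)$ bits per use, and by (8) his uncertainty about $W$ is $O(N\xi)$.

Fix a state $s\ge1$ and let $a_s=\lceil n_s/d\rceil$. Since (5) is strict, $a_s\le\min\{\lambda,\bar\gamma_s\Lambda\}$ for small $\xi$ and large $P$. Given the prefix $\mathbf m^{da_s}$, the vector $X^\circ$ lies in a cube of side $2^{\lambda-a_s}$. We claim that
$$I(X^\circ;Z\,|\,\mathbf m^{da_s},E^N,\mathbf G,S=s)\le k_s(\bar\gamma_s\Lambda-a_s)+O(1).$$

- If $\gamma_s\le1$, give $\zeta$ to Eve. Each antenna is then a Gaussian channel with mean SNR $O(P^{\gamma_s}4^{-a_s})$.
- If $\gamma_s>1$, remove her noise. She then has an orthogonal projection of $X^\circ+\zeta$ onto $k_s$ dimensions, each with SNR $O(P4^{-a_s})$.

In both cases the Gaussian capacity formula and Jensen's inequality give the claim. Together with (9), it yields
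$$\begin{aligned}
I(W;Z|E^N,\mathbf G,S=s)&\le da_s-N\Delta(U_s)+k_s(\bar\gamma_s\Lambda-a_s)+O(N\xi)\\
&=k_s\bar\gamma_s\Lambda-N[\Delta(U_s)-\theta_sc_s]+O(N\xi).
\end{aligned}$$

Subtract the average over $s$ from the bound on $H(W|E^N)$ in (8). Eve's uncertainty per use is then at least
$$\Lambda\Big(d-\sum_{s\ge1}\pi_sk_s\bar\gamma_s\Big)+N\Big(-\Delta(V)+\sum_{s\ge1}\pi_s[\Delta(U_s)-\theta_sc_s]\Big)-O(N\xi).$$
Given the state, the $\ell$ uses in a block are independent, so these entropies add. Apply Lemma 2 with $N'=\ell N$, and let $P\to\infty$ and then $\xi\to0$. This gives $\liminf_PC_{\rm K}(\eta/\Lambda)\ge C^*(\eta)$. ∎

## VI. Summary and Concluding Remarks

We found the limiting key capacity for every finite source in two fading models with ordered eavesdropper states. The cost of sending data that Eve partly knows depends on how she observes the channel, and not only on how much she observes.

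If she receives whole packets, Alice can arrange that the packets she receives repeat some of what she already knows. If she receives random mixtures of the antenna signals, her prior knowledge overlaps with her observation only as far as she can decode whole leading bit planes.

The ordering of the states is used in both converses. We leave open unordered states, shadowing on Bob's link, and scattering matrices that stay constant over long blocks.

## Appendix A: Two Lemmas for the Converses

**Lemma 3.** For each $t\in[1:m]$, let $O_t^{(0)},\dots,O_t^{(L)}$ be discrete variables of finite entropy. Suppose $O_t^{(0)}$ is constant and each variable is a function of the next. Put $O^{(s)}=(O_t^{(s)})_t$.

Let $S^m$ be independent of these variables and of a further variable $\Omega$, with each $S_t$ distributed as $\pi$. Then
$$H\big((O_t^{(S_t)})_t\,\big|\,\Omega,S^m\big)\ge\sum_s\pi_sH(O^{(s)}|\Omega).$$

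*Proof.* Fix the states. The observation is equivalent to the collection of $O_t^{(s)}$ with $1\le s\le S_t$. Apply the chain rule in lexicographic order of $(s,t)$. Then condition each term on all earlier variables, observed or not. The entropy is at least
$$\sum_{s\ge1}\sum_t\mathbf 1\{S_t\ge s\}\,H\big(O_t^{(s)}\,\big|\,\Omega,O^{(s-1)},O_1^{(s)},\dots,O_{t-1}^{(s)}\big).$$
Its expectation is $\sum_{s\ge1}\Pr\{S_1\ge s\}\,H(O^{(s)}|\Omega,O^{(s-1)})$. Summation by parts gives the claim. ∎

For a discrete variable $F$ of finite entropy, put $\Delta_n(F)=I(F;E^n)-I(F;B^n)$. If $F_s$ is a function of $F$, then
$$H(F|E^n)-H(F_s|E^n)=H(F|F_s,B^n)+\Delta_n(F_s)-\Delta_n(F).\tag{10}$$

The next lemma allows the auxiliary variables to depend slightly on Eve's source. This is needed in Appendix C.

**Lemma 4.** Let $F_{L+1}=(F',\Gamma)$ be discrete, where $F'-A^n-(B^n,E^n)$ and $\Gamma$ is a function of $(F',E^n)$. Let $F_s$ be a function of $F_{s+1}$ for $s\in[1:L]$. Then there is a chain (4) such that, for all $s\in[1:L+1]$,
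$$nI(U_s;A|B)\le I(F_s;A^nE^n|B^n),\qquad |n\Delta(U_s)-\Delta_n(F_s)|\le n\,\omega\big(H(\Gamma)/n\big).$$
The function $\omega$ is nondecreasing and depends only on $|\mathcal E|$, and $\omega(x)\to\omega(0)=0$ as $x\downarrow0$.

*Proof.* Let $Q_i=(B^{i-1},E_{i+1}^n)$, which is independent of $(A_i,B_i,E_i)$. Telescoping $I(F_s;B^i,E_{i+1}^n)$ over $i$ gives
$$\Delta_n(F_s)=\sum_i\big[I(F_sQ_i;E_i)-I(F_sQ_i;B_i)\big].\tag{11}$$
Since the source is memoryless,
$$I(F_s;A^nE^n|B^n)=\sum_iI(F_s;A_iE_i|B^n,A_{i+1}^n,E_{i+1}^n)\ge\sum_iI(F_sQ_i;A_i|B_i).\tag{12}$$

Let $\mathsf i$ be an independent uniform time index, and put $\tilde U_s=(F_s,Q_{\mathsf i},\mathsf i)$. Each $\tilde U_s$ is a function of the next.

Given $(F',A^n)$, the $B_i$ and $E_i$ are all independent, with laws that depend only on $A_i$. This uses our convention $B-A-E$. Moreover, $\Gamma$ does not involve $B^n$. Hence $\tilde U_{L+1}-A_{\mathsf i}-B_{\mathsf i}$ holds exactly, and
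$$nI(\tilde U_{L+1};E_{\mathsf i}|A_{\mathsf i})\le\sum_iI(\Gamma;E_i|F',A^n,E_{i+1}^n)\le H(\Gamma).$$

Let $(U_1,\dots,U_{L+1},A)$ have the law of $(\tilde U_1,\dots,\tilde U_{L+1},A_{\mathsf i})$, and generate $(B,E)$ from $A$ through the source. Then (4) holds, and $(U_s,A,B)$ has the law of $(\tilde U_s,A_{\mathsf i},B_{\mathsf i})$. So (12) gives the first claim.

The divergence of the law of $(\tilde U_s,E_{\mathsf i})$ from that of $(U_s,E)$ is at most $H(\Gamma)/n$, and their first marginals agree. By Pinsker's inequality and the uniform continuity of entropy on $\mathcal E$, the two conditional entropies of the second variable given the first differ by at most $\omega(H(\Gamma)/n)$. Now (11) gives the second claim. ∎

## Appendix B: Converse of Theorem 1

Take a code as in Definition 2. We write $o$ for terms of size $O(n\delta)+O(1)$.

Let $O_t^{(s)}=(Y_{t,1},\dots,Y_{t,s})$ and $O=(O_t^{(S_t)})_t$. Thus $O$ lists Bob's outputs on the tapped subchannels.

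Replace Eve's outputs by these, one at a time. At each step, apply the less-noisy condition given $E^n$, the states and the other outputs. The leakage does not increase, so
$$nR\le H(K|E^n,O,S^m)+o.$$

Put $F=(K,Y^m)$ and $F_s=O^{(s)}$. Let $Y_{>s}$ denote all outputs of the subchannels $j>s$. Given $X^m$, the untapped outputs are independent of $(K,E^n,O)$. Their conditional entropy given $(K,E^n,O,S^m)$ is thus at least $\sum_s\pi_sH(Y_{>s}|X^m)$. Hence
$$H(K|E^n,O,S^m)\le H(F|E^n)-H(O|E^n,S^m)-\sum_s\pi_sH(Y_{>s}|X^m).$$
Lemma 3 and (10) now give
$$nR\le-\Delta_n(F)+\sum_{s=0}^L\pi_s\big[\Delta_n(F_s)+H(F|F_s,B^n)-H(Y_{>s}|X^m)\big]+o.$$

By Fano's inequality, $H(F|F_s,B^n)\le H(Y_{>s})+o$. Also $I(X^m;Y_{>s})\le m(\kappa-\kappa_s)$, where $\kappa_0=0$. Therefore
$$nR\le m\Big(\kappa-\sum_{s\ge1}\pi_s\kappa_s\Big)-\Delta_n(F)+\sum_{s\ge1}\pi_s\Delta_n(F_s)+o.$$

Data processing and Fano's inequality give
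$$I(F_s;A^nE^n|B^n)\le m\kappa_s,\qquad I(F;A^nE^n|B^n)\le m\kappa+o.$$
Apply Lemma 4 with $F_{L+1}=F$ and $\Gamma$ constant. Letting $n\to\infty$ and $\delta\to0$ gives $R\le C^*(\eta)$. ∎

## Appendix C: Converse of Theorem 2

Fix a large $P$ and a rate $R$ achievable at ratio $\eta/\Lambda$. Take $\delta$ small and $n$ large, depending on $P$ and $R$, so that $m\Lambda\le n\eta+n/\Lambda$ and the Fano, leakage and uniformity terms are at most $n/\Lambda$. We write $\mathsf e$ for any term of size $O(n\log\Lambda/\Lambda)$. In particular, terms of size $O(m\log\Lambda)$ are of this kind.

### 1) Reduction to Discrete Observations

Let
$$\lambda=\lceil\Lambda\rceil,\qquad \lambda_s=\lambda-\lceil(1-\bar\gamma_s)\Lambda\rceil .$$
The $\lambda_s$ are nonnegative and nondecreasing, and $|\lambda_s-\bar\gamma_s\Lambda|\le1$. Define
$$\bar X_t=\lfloor X_t\rfloor,\qquad O_t^{(s)}=\big\lfloor2^{\lambda_s-\lambda}\,\mathbf G_t^{(s)}\bar X_t\big\rfloor,$$
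with $O_t^{(0)}$ constant. Each $O_t^{(s)}$ is a function of $O_t^{(s+1)}$. We write $\bar X$, $\mathbf G$ and $\mathbf H$ for the whole sequences.

Since $\|X_t-\bar X_t\|^2\le d$, we have
$$I(X^m;Y^m|\bar X,\mathbf H)\le\tfrac{md}{2}\,\mathbb E\log(1+\|\mathbf H_1\|^2).$$
Together with Fano's inequality, this gives
$$H(K|B^n,\bar X)\le\mathsf e.\tag{13}$$

In state $s$, Eve can scale her output by a factor of at most one so that its signal part is $2^{\lambda_s-\lambda}\mathbf G_t^{(s)}X_t$. The scaled output differs from $O_t^{(s)}$ by a vector of bounded second moment. By the moment bound, $O=(O_t^{(S_t)})_t$ has entropy $O(m)$ given her observations.

Secrecy then gives $nR\le H(K|E^n,O,\mathbf G,S^m)+\mathsf e$. Since $O$ is a function of $(\bar X,\mathbf G,S^m)$, Lemma 3 yields
$$nR\le H(K,\bar X|E^n)-\sum_{s\ge1}\pi_sH(O^{(s)}|E^n,\mathbf G)+\mathsf e.\tag{14}$$

### 2) Extraction of Nested Layers

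For $\mathbf a\in[0:\lambda]^m$, put $|\mathbf a|=\sum_ta_t$ and
$$\bar X[\mathbf a]=\big(\lfloor2^{a_t-\lambda}\bar X_t\rfloor\big)_t .$$
The power constraint and the moment bound give $H(\bar X[\mathbf 0])=O(m)$. Beyond $\bar X[\mathbf 0]$, the variable $\bar X[\mathbf a]$ contains $d|\mathbf a|$ binary digits of $\bar X$. It omits the other $d(m\lambda-|\mathbf a|)$ digits.

**Lemma 5.** For each $s\ge1$ there are functions $\mathbf b_s\in[0:\lambda_s]^m$ and $\boldsymbol\sigma_s\in\{-1,0,1\}^{dm}$ of $(\bar X,E^n)$ such that
$$H(O^{(s)}|E^n,\mathbf G)\ge H\big(\bar X[\mathbf b_s]\,\big|\,E^n,\bar X[\mathbf 0],\mathbf b_s,\boldsymbol\sigma_s\big)+k_s\big(m\lambda_s-\mathbb E|\mathbf b_s|\big)-O(m\log\Lambda).$$

*Proof.* See Appendix D. ∎

The vectors $\mathbf b_s$ need not be nested, so we replace them. Let
$$\Gamma=\big(\bar X[\mathbf 0],(\mathbf b_s,\boldsymbol\sigma_s)_{s\ge1}\big),\qquad\text{so that}\qquad H(\Gamma)\le\mathsf e .$$
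For each value $g$ of $\Gamma$, define
$$\varphi_s(\mathbf a)=H(\bar X[\mathbf a]\,|\,E^n,\Gamma=g)-k_s|\mathbf a| .$$

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The pair $(\bar X[\mathbf a],\bar X[\mathbf b])$ is equivalent to $\bar X[\mathbf a\vee\mathbf b]$, and $\bar X[\mathbf a\wedge\mathbf b]$ is a function of each member of the pair. So $\varphi_s$ is submodular.

Suppose $\mathbf a$ minimizes $\varphi_s$ on $[0:\lambda_s]^m$ and $\mathbf b$ minimizes $\varphi_{s+1}$ on $[0:\lambda_{s+1}]^m$. Submodularity and $k_{s+1}\ge k_s$ give
$$\varphi_{s+1}(\mathbf a\vee\mathbf b)-\varphi_{s+1}(\mathbf b)\le\varphi_{s+1}(\mathbf a)-\varphi_{s+1}(\mathbf a\wedge\mathbf b)\le\varphi_s(\mathbf a)-\varphi_s(\mathbf a\wedge\mathbf b)\le0 .$$
Thus $\mathbf a\vee\mathbf b$ also minimizes $\varphi_{s+1}$ on its box. By induction we can choose minimizers $\mathbf a_1\le\dots\le\mathbf a_L$, as functions of $\Gamma$.

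Set
$$F_s=(\Gamma,\bar X[\mathbf a_s]),\qquad F=F_{L+1}=(K,\bar X,\Gamma),\qquad \bar a_s=\mathbb E|\mathbf a_s| .$$
Each $F_s$ is a function of the next.

In Lemma 5, condition the entropy on the right on all of $\Gamma$. Then use $\varphi_s(\mathbf a_s)\le\varphi_s(\mathbf b_s)$ for each $g$, and $H(\Gamma)\le\mathsf e$. This gives
$$H(O^{(s)}|E^n,\mathbf G)\ge H(F_s|E^n)+k_s(m\lambda_s-\bar a_s)-\mathsf e.\tag{15}$$
Counting digits and using (13),
$$H(F_s)\le d\bar a_s+\mathsf e,\qquad H(F|F_s,B^n)\le d(m\lambda-\bar a_s)+\mathsf e,\qquad H(F|B^n)\le dm\lambda+\mathsf e.\tag{16}$$

### 3) Single-Letterization

Insert (15) into (14), and use $H(K,\bar X|E^n)\le H(F|E^n)$. Apply (10) and (16) to each state, taking $F_0$ constant in state $0$. Since $d-k_s=\theta_sd$, we obtain
$$nR\le m\Big(d\lambda-\sum_{s\ge1}\pi_sk_s\lambda_s\Big)-\Delta_n(F)+\sum_{s\ge1}\pi_s\big[\Delta_n(F_s)-\theta_s\,d\bar a_s\big]+\mathsf e.\tag{17}$$

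Lemma 4 applies with $F'=(K,\bar X)$. By (16), its chain satisfies
$$nI(U_s;A|B)\le d\bar a_s+\mathsf e\le n\eta\kappa_s+\mathsf e,\qquad nI(V;A|B)\le n\eta\kappa+\mathsf e .$$
So (5) holds up to $O(\log\Lambda/\Lambda)$.

The first of these inequalities also lets us replace $d\bar a_s$ by $nI(U_s;A|B)$ in (17). Dividing by $n$,
$$R\le\eta\Big(d-\sum_{s\ge1}\pi_sk_s\bar\gamma_s\Big)-\Delta(V)+\sum_{s\ge1}\pi_s\big[\Delta(U_s)-\theta_sI(U_s;A|B)\big]+\frac{\mathsf e}{n}+2\omega\Big(\frac{\mathsf e}{n}\Big).$$
The error terms vanish as $P\to\infty$, uniformly in $R$. The maximum under the relaxed constraints tends to $\Phi(\eta)$, and $k_s\bar\gamma_s=(1-\theta_s)\kappa_s$. Hence $\limsup_PC_{\rm K}(\eta/\Lambda)\le C^*(\eta)$. ∎

## Appendix D: Proof of Lemma 5

Put $\Omega=(E^n,\bar X[\mathbf 0])$, and let $\mu(x|\Omega)$ be the conditional law of $\bar X$. Let $\chi(x,x')$ be the probability over $\mathbf G$ that inputs $x$ and $x'$ give the same value of $O^{(s)}$.

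Since $\mathbf G$ is independent of $(\bar X,\Omega)$, Jensen's inequality over $\mathbf G$ gives
$$H(O^{(s)}|E^n,\mathbf G)\ge H(O^{(s)}|\Omega,\mathbf G)\ge\mathbb E\Big[-\log\sum_{x'}\mu(x'|\Omega)\,\chi(\bar X,x')\Big].\tag{18}$$

Take $x$ and $x'$ with $x[\mathbf 0]=x'[\mathbf 0]$, and put $v_t=x_t-x'_t$. Then $\|v_t\|_\infty<2^\lambda$. Let $b_t$ be the largest integer in $[0:\lambda_s]$ with $\|v_t\|_\infty<2^{\lambda-b_t}$. It follows that
$$x'[\mathbf b]-x[\mathbf b]\in\{-1,0,1\}^{dm}.$$

Let $f$ bound the density of an entry of $\mathbf G$. If $b_t<\lambda_s$, then $\|v_t\|_\infty\ge2^{\lambda-b_t-1}$. In a row $\mathbf g$ of $\mathbf G_t$, condition on all entries except the one that multiplies a largest coordinate of $v_t$. This shows that
$$\Pr\big\{|\mathbf g\,v_t|<2^{\lambda-\lambda_s}\big\}\le\frac{2f\,2^{\lambda-\lambda_s}}{\|v_t\|_\infty}\le4f\,2^{-(\lambda_s-b_t)} .$$
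Equal outputs require this event for each of the $k_s$ rows at each time, and these events are independent. With $c=\max\{1,4f\}$, which also covers the times with $b_t=\lambda_s$, we get
$$\chi(x,x')\le c^{mk_s}\,2^{-k_s(m\lambda_s-|\mathbf b|)} .$$

Let $\mu_{\mathbf b}(\cdot|\Omega)$ be the conditional law of $\bar X[\mathbf b]$ for a fixed vector $\mathbf b$. Group the $x'$ by $\mathbf b$ and by $\boldsymbol\sigma=x'[\mathbf b]-x[\mathbf b]$. There are at most $(3^d(\lambda+1))^m$ groups, so
$$\sum_{x'}\mu(x'|\Omega)\chi(x,x')\le\big(c^d3^d(\lambda+1)\big)^m\max_{\mathbf b,\boldsymbol\sigma}\ 2^{-k_s(m\lambda_s-|\mathbf b|)}\,\mu_{\mathbf b}\big(x[\mathbf b]+\boldsymbol\sigma\,\big|\,\Omega\big).$$

Let $(\mathbf b_s,\boldsymbol\sigma_s)$ be a maximizer at $x=\bar X$. It is a function of $(\bar X,E^n)$. By (18),
$$H(O^{(s)}|E^n,\mathbf G)\ge\mathbb E\Big[-\log\mu_{\mathbf b_s}\big(\bar X[\mathbf b_s]+\boldsymbol\sigma_s\,\big|\,\Omega\big)\Big]+k_s\big(m\lambda_s-\mathbb E|\mathbf b_s|\big)-O(m\log\Lambda).$$

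For fixed $(\Omega,\mathbf b,\boldsymbol\sigma)$, the map $y\mapsto\mu_{\mathbf b}(y+\boldsymbol\sigma|\Omega)$ is a probability mass function. The expectation is therefore a conditional cross-entropy, and it is at least $H(\bar X[\mathbf b_s]\,|\,\Omega,\mathbf b_s,\boldsymbol\sigma_s)$. ∎
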